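# A Short Proof of the Wealth-Threshold Theorem for MDPs with One-Switch Utility Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with a one-switch utility function grows more risk-averse as its wealth falls. Liu and Koenig showed that, in a finite goal-directed Markov decision problem with strictly negative rewards and finite optimal values, one stationary deterministic policy is optimal for such an agent below an explicit wealth threshold. We derive their theorem from a single inequality: what any policy gains over this policy in expected reward is at most a constant times what it loses in expected exponential utility. The proof is one telescoping sum, and the constant determines the threshold. We also show that two of the theorem's three statements need a correction at the threshold itself. Finally, we prove that a strip-by-strip form of their backward-induction method finds optimal values and an optimal policy with finitely many exact operations on real numbers.

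**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Dynamic Programming

**General Terms:** Algorithms, Theory

**Keywords:** Backward Induction, Markov Decision Problem, One-Switch Utility Function, Risk-Sensitive Planning

## 1. INTRODUCTION

When much is at stake, a planner has to weigh expected cost against risk, and the right balance can depend on how much wealth remains. One-switch utility functions [2] express this dependence, so their optimal policies can vary over infinitely many wealth levels [7]. Liu and Koenig [8] nevertheless solve finite goal-directed Markov decision problems (GDMDPs) exactly, assuming strictly negative rewards and finite optimal values. Their main theorem [8, Theorem 3] gives a wealth threshold below which it is optimal to maximize expected exponential utility and break ties by expected reward. Backward induction handles the higher wealth levels.

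Their argument starts from the existence of optimal wealth-dependent policies [7] and has three further stages. It finds the asymptotics of the optimal values as wealth tends to $-\infty$, shows that some threshold exists, and then identifies one. The proofs of the last two stages are deferred to Liu's dissertation [6]. We have not seen those proofs, so our comparison is with the route published in [8]. We replace that route with one inequality, Lemma 2, in which wealth does not appear. The theorem then needs no asymptotics in wealth, no separate existence proof, and no optimality equation for the one-switch objective. It uses only the standard facts needed to define the threshold, and we prove those too. The only case of the published statement that we omit is a boundary case, which we show to be false.

Related thresholds, called saturation points, are known for conditional and partial expectations [1, 10]. The closest is that of Piribauer and Baier [10, Proposition 10], which is also a largest ratio of one-step differences. Freire, Delgado and Reis [4] obtain finitely represented optimal policies for a trade-off between exponential utility and goal probability. Our tools are classical. Summing one-step differences is the usual verification argument of dynamic programming, also familiar as the performance difference lemma [5]. Replacing a lexicographic objective by a weighted sum is familiar from linear programming [9]. Our contribution is to reduce the one-switch theorem to one such sum.

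## 2. UTILITY FUNCTIONS

Fix $D>0$ and $0<\gamma<1$. The linear, exponential and one-switch utilities of a wealth level $w$ are

$$U_\ell(w)=w,\qquad U_{\rm e}(w)=-\gamma^w,\qquad U_{\rm 1s}(w)=w-D\gamma^w.$$

Suppose, for example, that you can settle a claim for 3 units or contest it and pay 1 or 4 units with equal probability. Let $\gamma=1/2$. From wealth level 0, contesting gains $1/2$ in expected reward. It loses 1 in expected exponential utility, which drops from $-8$ to $-9$. At wealth level $w$, the one-switch utility function weights this loss by $D\gamma^w$. Settling is therefore optimal exactly when $D\gamma^w$ is at least $1/2$, the ratio of gain to loss. We will see that such one-step ratios govern sequential problems as well.

## 3. GOAL-DIRECTED MDPS

A GDMDP has a finite state set $S$, divided into nonempty sets $G$ of goal states and $S'$ of non-goal states. Each $s\in S'$ has a finite nonempty action set $A_s$. Action $a$ leads to $s'$ with probability $P(s'|s,a)$ and reward $r(s,a,s')<0$. Let $c>0$ be the smallest of the costs $-r(s,a,s')$. We model stopping by giving each goal state a single action, which stays there with reward 0.

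We write $s_t$, $a_t$ and $w_t$ for the state, action and wealth level at time $t$. Since $w_{t+1}=w_t+r(s_t,a_t,s_{t+1})$, wealth never increases. A policy may randomize and may depend on the initial wealth level and the whole history. A *stationary deterministic* (SD) policy chooses its action as a function of the current state. An *augmented* SD (ASD) policy may also use the current wealth level.

For a non-decreasing utility function $U$, initial state $s$ and initial wealth level $w$, let

$$v_U^\pi(s,w)=\lim_{t\to\infty}E^\pi_{s,w}[U(w_t)],\qquad v_U^*(s,w)=\sup_\pi v_U^\pi(s,w).$$

The expectations are non-increasing in $t$, so the limit exists in $[-\infty,U(w)]$. A policy is *optimal* for $U$ if it attains the supremum for all $s$ and $w$. We use the subscripts $\ell$, e and 1s for the three utility functions and omit the argument $w$ when it is 0. As in [8], **we assume throughout that all values $v^*_{\rm 1s}(s,w)$ are finite.** Individual policies may have value $-\infty$ and need not reach a goal state.

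## 4. PLANNING OBJECTIVES

This section collects the standard facts. Let $\pi_w$ be the policy that behaves from initial wealth level 0 as $\pi$ does from initial wealth level $w$. Separating $w$ from the accumulated reward gives

$$v^\pi_{\rm 1s}(s,w)=w+v_\ell^{\pi_w}(s)+D\gamma^w v_{\rm e}^{\pi_w}(s).\tag{1}$$

In the same way, $v_\ell^*(s,w)=w+v_\ell^*(s)$ and $v_{\rm e}^*(s,w)=\gamma^wv_{\rm e}^*(s)$. Eq. (1) and our assumption show that $v_{\rm e}^*$ is finite. Moreover, $v_\ell^\pi(s)$ is finite whenever $v_{\rm e}^\pi(s)$ is, because $y\ge-\gamma^y/\ln(1/\gamma)$ for all real $y$.

The following principle goes back to Strauch [11]. See [3, 7] for its use with nonlinear utility functions.

**LEMMA 1.** *In any GDMDP, if $U$ is non-decreasing and $v_U^*$ is finite, then*

$$v_U^*(s,w)=\max_{a\in A_s}\sum_{s'}P(s'|s,a)\,v_U^*\big(s',w+r(s,a,s')\big),\tag{2}$$

*and every policy that executes only maximizing actions is optimal for $U$.*

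PROOF. Conditioning on the first transition writes the value of a policy as a finite average of the values of its continuations. These continuations can be chosen independently of each other, so taking suprema gives Eq. (2). If $\pi$ executes only maximizing actions, then iterating Eq. (2) gives

$$v_U^*(s,w)=E^\pi_{s,w}[v_U^*(s_t,w_t)]\le E^\pi_{s,w}[U(w_t)].$$

Now let $t\to\infty$. □

First, apply Lemma 1 to $U_{\rm e}$. The maximizing actions do not depend on $w$, and we call their set $A^*_{\rm e}(s)$. The *auxiliary GDMDP* permits only these actions. All of its policies satisfy $v_{\rm e}^\pi=v_{\rm e}^*$ and hence have finite expected reward.

Second, apply Lemma 1 to $U_\ell$ in the auxiliary GDMDP. The maximizing actions again do not depend on $w$, so some SD policy is optimal there. Let $\sigma$ be any such policy. It is denoted $\pi_{\rm e}^{**}$ in [8]. By Eq. (1),

$$v^\sigma_{\rm 1s}(s,w)=w+v_\ell^\sigma(s)+D\gamma^wv_{\rm e}^*(s).\tag{3}$$

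## 5. INDUCTIVE FOUNDATION

Define the one-step *gain* and *loss* of an action $a\in A_s$ by

$$
\begin{aligned}
g(s,a)&=\sum_{s'}P(s'|s,a)\big[r(s,a,s')+v_\ell^\sigma(s')\big]-v_\ell^\sigma(s),\\
d(s,a)&=v_{\rm e}^*(s)-\sum_{s'}P(s'|s,a)\,\gamma^{r(s,a,s')}v_{\rm e}^*(s').
\end{aligned}
$$

Both vanish in goal states. The first application of Lemma 1 gives $d(s,a)\ge0$, with equality exactly for $a\in A_{\rm e}^*(s)$. The second gives $g(s,a)\le0$ for these actions. Therefore the constant

$$\lambda=\max\Big(\{0\}\cup\big\{g(s,a)/d(s,a): s\in S',\ a\in A_s\setminus A_{\rm e}^*(s)\big\}\Big)$$

satisfies

$$g(s,a)\le\lambda\,d(s,a)\qquad\text{for all } s\in S,\ a\in A_s.\tag{4}$$

The key step is that this bound passes from single actions to whole policies with the same constant. Gains simply add up along a trajectory, whereas losses are magnified as wealth falls.

**LEMMA 2.** *For every policy $\pi$ and state $s$ with $v_{\rm e}^\pi(s)$ finite,*

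$$v_\ell^\pi(s)-v_\ell^\sigma(s)\le\lambda\big[v_{\rm e}^*(s)-v_{\rm e}^\pi(s)\big].$$

PROOF. Follow $\pi$ from state $s$ and wealth level 0, and put

$$X_t=w_t+v_\ell^\sigma(s_t)+\lambda\gamma^{w_t}v_{\rm e}^*(s_t).$$

Given the history up to and including $a_t$, the expectation of $X_{t+1}-X_t$ is

$$g(s_t,a_t)-\lambda\gamma^{w_t}d(s_t,a_t).$$

This is non-positive by Eq. (4), since $\gamma^{w_t}\ge1$. Summing over time gives $X_0\ge E[X_t]$, that is,

$$v_\ell^\sigma(s)+\lambda v_{\rm e}^*(s)\ \ge\ E[w_t]+E[v_\ell^\sigma(s_t)]+\lambda E[\gamma^{w_t}v_{\rm e}^*(s_t)].$$

Consider the three expectations on the right.

- The first is at least $v_\ell^\pi(s)$, since wealth never increases.
- The second tends to 0, since $v_\ell^\sigma$ is bounded and vanishes on $G$, and $ct\Pr(s_t\notin G)\le-E[w_t]\le-v_\ell^\pi(s)<\infty$.
- The third is at least $v_{\rm e}^\pi(s)$, since no continuation from time $t$ achieves more than $v_{\rm e}^*(s_t,w_t)=\gamma^{w_t}v_{\rm e}^*(s_t)$.

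Letting $t\to\infty$ proves the lemma. □

**THEOREM 3.** *Let $s\in S$ and $w\in\mathbb R$, and let $\pi^*$ be any optimal policy for $U_{\rm 1s}$.*

1. *If $D\gamma^w>\lambda$, then $v_{\rm e}^{(\pi^*)_w}(s)=v_{\rm e}^*(s)$.*
2. *If $D\gamma^w>\lambda$, then $v_\ell^{(\pi^*)_w}(s)=v_\ell^\sigma(s)$.*
3. *If $D\gamma^w\ge\lambda$, then $v^*_{\rm 1s}(s,w)=v^\sigma_{\rm 1s}(s,w)$.*

PROOF. Policies with value $-\infty$ at $(s,w)$ are worse than $\sigma$. For every other policy $\pi$, Eqs. (1) and (3) and Lemma 2, applied to $\pi_w$, give

$$v^\sigma_{\rm 1s}(s,w)-v^\pi_{\rm 1s}(s,w)\ \ge\ \big[D\gamma^w-\lambda\big]\big[v_{\rm e}^*(s)-v_{\rm e}^{\pi_w}(s)\big].$$

The second factor is non-negative, which proves Statement 3. If $D\gamma^w>\lambda$ and $\pi=\pi^*$, then the left side is 0 and the first factor is positive. The second factor must vanish, which is Statement 1. Equating Eqs. (1) and (3) then gives Statement 2. □

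To express the theorem as in [8], fix an initial wealth level $w_0$ and let

$$\underline w=\log_\gamma\max\big[\gamma^{w_0},\lambda/D\big].$$

If every action lies in its set $A_{\rm e}^*(s)$, then $\lambda=0$ and all three statements hold for every $w$. Otherwise, since $\log_\gamma$ is decreasing,

$$\underline w=\min_{s\in S'}\ \min_{a\in A_s\setminus A_{\rm e}^*(s)}\log_\gamma\max\left[\gamma^{w_0},\frac1D\cdot\frac{g(s,a)}{d(s,a)}\right],$$

which is exactly the threshold of [8, Theorem 3]. Thus all three statements hold for all $w\le\underline w$, except for Statements 1 and 2 when $w=\underline w$ and $D\gamma^{\underline w}=\lambda$. Section 7 shows that this exception is necessary whenever it arises.

The two preparatory lemmas of [8] are now consequences. Any number below $\underline w$ serves as the threshold in their Lemma 2. Statement 3 and Eq. (3) give their Lemma 1, namely $\gamma^{-w}v^*_{\rm 1s}(s,w)\to Dv_{\rm e}^*(s)$ as $w\to-\infty$.

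## 6. BACKWARD-INDUCTION METHOD

It remains to extend the solution from $\underline w$ to $w_0$. We use the representation and the two kinds of switching points introduced in [8]. We process wealth in strips of width $c$ instead of using their priority queue, which makes termination immediate.

A *segment* of state $s$ is an interval $(u,u']$ with a label $(\alpha,\beta,a)$. It is *correct* if, throughout the interval,

$$v^*_{\rm 1s}(s,w)=w+\alpha+D\gamma^w\beta$$

and $a$ is a maximizing action in Eq. (2) for $U_{\rm 1s}$.

**Algorithm 1 (Backward Induction by Strips).** Determine $v_{\rm e}^*$, $v_\ell^\sigma$, $\sigma$ and $\underline w$. Give each goal state the segment $(-\infty,w_0]$ with $\alpha=0$, $\beta=-1$ and its only action. Give each $s\in S'$ the segment $(-\infty,\underline w]$ with label $(v_\ell^\sigma(s),v_{\rm e}^*(s),\sigma(s))$. Set $b=\underline w$.

While $b<w_0$, put $b'=\min(b+c,w_0)$, perform the following steps for all $s\in S'$, and then replace $b$ by $b'$.

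1. Cut $(b,b']$ at all of its interior points of the form $u-r(s,a,s')$, where $P(s'|s,a)>0$ and $u$ is an endpoint of a segment of $s'$.
2. For each resulting piece $I$ and each $a\in A_s$, compute
$$\alpha_a=\sum_{s'}P(s'|s,a)\big[r(s,a,s')+\alpha_{a,s'}\big],\qquad \beta_a=\sum_{s'}P(s'|s,a)\gamma^{r(s,a,s')}\beta_{a,s'}.$$
The sums run over the possible successors, and $\alpha_{a,s'},\beta_{a,s'}$ come from the segment of $s'$ that contains $I+r(s,a,s')$. Let $q_a(w)=w+\alpha_a+D\gamma^w\beta_a$.
3. Cut $I$ wherever two non-identical functions $q_a$ meet. Store each resulting interval as a segment with label $(\alpha_a,\beta_a,a)$, where $a$ maximizes $q_a$ at its midpoint.

**THEOREM 4.** *For every $w_0$, Algorithm 1 covers $(-\infty,w_0]$ with finitely many correct segments for each state. The stored actions form an ASD policy that attains $v^*_{\rm 1s}(s,w)$ for all $s$ and all $w\le w_0$. The algorithm needs finitely many exact arithmetic operations, comparisons, powers and logarithms.*

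PROOF. The initial segments are correct by Statement 3 of Theorem 3 and Eq. (3). In particular, $\sigma(s)$ is maximizing for $w\le\underline w$, because $v^*_{\rm 1s}=v^\sigma_{\rm 1s}$ both before and after the transition.

Suppose that finitely many correct segments cover $(-\infty,b]$ for each state. Every transition from a non-goal state with wealth level in $(b,b']$ ends at a wealth level of at most $b$. After Step 1, each shifted piece $I+r(s,a,s')$ therefore lies in one existing segment. Eq. (2) gives $v^*_{\rm 1s}(s,w)=\max_aq_a(w)$ on $I$.

The difference of two functions $q_a$ is affine in $\gamma^w$, so it is identically zero or has at most one zero. Step 3 thus makes finitely many cuts. By continuity, an action that is best at the midpoint of a resulting interval is best on all of it. This completes the induction. There are $\lceil(w_0-\underline w)/c\rceil$ rounds, and Lemma 1 shows that the stored actions attain the optimal values.

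The initialization is also finite, by the usual linear programs (compare [3, 12]). Consider the following two systems, with $s$ ranging over $S'$:

$$
\begin{aligned}
x(s)&\ge\sum_{s'}P(s'|s,a)\gamma^{r(s,a,s')}x(s')&&(a\in A_s),& x|_G&=-1,\\
y(s)&\ge\sum_{s'}P(s'|s,a)\big[r(s,a,s')+y(s')\big]&&(a\in A_{\rm e}^*(s)),& y|_G&=0.
\end{aligned}
$$

They are satisfied by $v_{\rm e}^*$ and $v_\ell^\sigma$, respectively. For any solutions $x$ and $y$, iterating along $\sigma$ gives

$$x(s)\ge E^\sigma_{s,0}[\gamma^{w_t}x(s_t)]\to v_{\rm e}^*(s),\qquad y(s)\ge E^\sigma_{s,0}[w_t+y(s_t)]\to v_\ell^\sigma(s).$$

These limits hold by dominated convergence: $\sigma$ has finite expected reward, hence reaches $G$ almost surely, and $E^\sigma_{s,0}[\sup_t\gamma^{w_t}]=-v_{\rm e}^*(s)<\infty$. Minimizing $\sum_sx(s)$ and then $\sum_sy(s)$ therefore yields $v_{\rm e}^*$ and $v_\ell^\sigma$. Both linear programs can be solved with finitely many arithmetic operations and comparisons. By Lemma 1, any choice of actions with $d(s,a)=g(s,a)=0$ can serve as $\sigma$. □

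## 7. EXAMPLE

Model the claim from Section 2 with one non-goal state $s$ and two goal states. Let $\gamma=1/2$, $D=1/4$ and $w_0=0$. The policy $\sigma$ settles, and contesting has $g=1/2$ and $d=1$. Hence $\lambda=1/2$ and $\underline w=-1$. One round of Algorithm 1 gives

$$v^*_{\rm 1s}(s,w)=\begin{cases}w-3-2\cdot2^{-w}&w\le-1\quad\text{(settle)},\\[2pt] w-\frac52-\frac94\cdot2^{-w}&-1<w\le0\quad\text{(contest)}.\end{cases}$$

At $w=\underline w$, both actions have value $-8$. An optimal policy $\pi^*$ may therefore contest there, in which case $v_{\rm e}^{(\pi^*)_w}(s)=-9\ne-8$ and $v_\ell^{(\pi^*)_w}(s)=-5/2\ne-3$. So Statements 1 and 2, which [8] asserts for all $w\le\underline w$, can fail at the endpoint.

The same happens at $D\gamma^w=\lambda$ in every GDMDP with $\lambda>0$. Choose $s$ and $a$ with $g(s,a)=\lambda d(s,a)>0$. From wealth level 0, executing $a$ once and then following $\sigma$ has expected reward $v_\ell^\sigma(s)+g(s,a)$ and expected exponential utility $v_{\rm e}^*(s)-d(s,a)$. Its one-switch value from wealth level $w$ is therefore

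$$v^\sigma_{\rm 1s}(s,w)+[\lambda-D\gamma^w]\,d(s,a).$$

If $D\gamma^w=\lambda$, then $a$ is thus maximizing in Eq. (2) at $(s,w)$, and the actions of $\sigma$ are maximizing at all lower wealth levels. By Lemma 1, these choices extend to an optimal ASD policy, which violates Statements 1 and 2. If $D\gamma^w<\lambda$, then the deviation beats $\sigma$, so Statement 3 fails.

## 8. CONCLUSIONS

The threshold theorem of Liu and Koenig follows from one observation: since wealth never increases, a bound on the ratio of gain to loss for single actions also holds for entire policies. This gives their explicit threshold directly, against all randomized and history-dependent policies. Since every step costs at least $c$, finitely many rounds of backward induction then complete the exact solution.

## 9. REFERENCES

[1] C. Baier, J. Klein, S. Klüppelholz, and S. Wunderlich. Maximizing the conditional expected reward for reaching the goal. In *Proceedings of TACAS*, 2017.

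[2] D. E. Bell. One-switch utility functions and a measure of risk. *Management Science*, 34(12):1416–1424, 1988.

[3] E. V. Denardo and U. G. Rothblum. Optimal stopping, exponential utility, and linear programming. *Mathematical Programming*, 16:228–244, 1979.

[4] V. Freire, K. V. Delgado, and W. A. S. Reis. An exact algorithm to make a trade-off between cost and probability in SSPs. In *Proceedings of ICAPS*, 2019.

[5] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*, 2002.

[6] Y. Liu. *Decision-Theoretic Planning under Risk-Sensitive Planning Objectives*. Dissertation, Georgia Institute of Technology, 2005.

[7] Y. Liu and S. Koenig. Risk-sensitive planning with one-switch utility functions: Value iteration. In *Proceedings of AAAI*, pages 993–999, 2005.

[8] Y. Liu and S. Koenig. An exact algorithm for solving MDPs under risk-sensitive planning objectives with one-switch utility functions. In *Proceedings of AAMAS*, 2008.

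[9] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17(6):745–752, 1979.

[10] J. Piribauer and C. Baier. Partial and conditional expectations in Markov decision processes with integer weights. In *Proceedings of FoSSaCS*, 2019. arXiv:1902.04538.

[11] R. E. Strauch. Negative dynamic programming. *Annals of Mathematical Statistics*, 37(4):871–890, 1966.

[12] X. Su, M. Petrik, and J. Grand-Clément. Risk-averse total-reward MDPs with ERM and EVaR. In *Proceedings of AAAI*, 2025. arXiv:2408.17286.
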